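# The Worst-Case Strength of No-Splitting Rule Cuts for the Parallel Replacement Problem under Economies of Scale and Constant Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hartman and Luo derived two families of valid inequalities for parallel replacement with a fixed purchase charge. We determine, up to constant factors, the worst integrality gap that remains when these cuts are added exhaustively. Demand is constant, and cost is measured in excess of the optimum without fixed charges. Suppose that the initial inventory has $g\ge2$ age clusters and that each cut may combine at most $h$ of them. For general costs, the worst gap is $\Theta(g/h+g^{2/3})$. If the cost of holding an asset for one more period is non-decreasing in its age, the worst gap is $\Theta(g/h+\log g)$. The latter upper bound needs only a subfamily of the cuts, which can be separated with at most $gh$ minimum cut computations.

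**Keywords:** Parallel Replacement, Valid Inequalities, Integrality Gap, Fixed Charge Network.

## 1 Introduction

In the parallel replacement problem under economies of scale (PRES), a firm decides when to renew each asset in a fleet and pays a fixed charge in every period with a purchase. Without this charge, each asset poses its own shortest path problem. With it, clusters of different ages have an incentive to merge.

Jones et al. [11] prove the no-splitting rule, by which assets of equal age may be treated as a unit. Hartman and Luo [10] turn the rule into lower triangle cuts (LTC) and no-splitting rule cuts (NSRC). An NSRC traces a purchase back to a set of initial clusters, whose total size then replaces the fleet size in the fixed charge constraint. Büyüktahtakın et al. [3] and Büyüktahtakın and Hartman [2] extend the approach to multiple challengers and to technological change. The evidence for the strength of these cuts is computational, and we know of no worst-case analysis.

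The NSRC are of the dicut type studied for fixed charge networks by Rardin and Wolsey [14] and Ortega and Wolsey [13]. Known gap results mostly concern the stronger relaxations that have one commodity per terminal. For the directed Steiner tree problem with $g$ terminals, Zosin and Khuller [16] give a gap of $\Omega(\sqrt g)$, and Li and Laekhanukit [12] give a gap polynomial in the number of nodes. In planar digraphs, Chekuri et al. [5] prove an upper bound of $O(\log^2 g)$, building on Friggstad and Mousavi [7]. For undirected networks with fixed and variable costs, Gholami and Hajiaghayi [9] obtain a tight logarithmic gap. These upper bounds do not apply to the NSRC, for which different sets of clusters may all claim the same flow.

This paper asks how much the cuts can guarantee, and how many clusters a cut must combine to deliver that guarantee. We make three contributions, all for constant demand.

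First, cuts on at most $h$ of the $g$ initial clusters leave a gap of $O(g/h+g^{2/3})$. Second, both terms are necessary. In particular, the entire family can leave a gap of $\Omega(g^{2/3})$ when every cluster is a single asset, so combining more than $g^{1/3}$ clusters improves the worst case by only a constant factor. Third, for deteriorating assets the worst gap is $\Theta(g/h+\log g)$. Here larger cuts continue to help until $h$ is of order $g/\log g$, and cuts on clusters of cyclically consecutive ages suffice.

## 2 PRES under Constant Demand

We use the data of [10]. The horizon is $T$ and the maximum age is $N$. Initial cluster $a$ has $n_a$ assets of age $i_a$, where the $g$ ages are distinct and lie in $\{1,\dots,N-1\}$. For a set $C$ of clusters, let $n(C)=\sum_{a\in C}n_a$. The demand $d$ equals the total initial inventory. The discounted costs are:

- $p_j$ = unit purchase price in period $j$;
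- $k_j$ = fixed charge in period $j$, with $k_j\ge0$;
- $c_{ij}$ = operating and maintenance (O&M) cost at age $i$ in period $j$;
- $r_{ij}$ = salvage value at age $i$ in period $j$.

Form a network with nodes $0,\dots,T$ and a node $-i_a$ for each cluster $a$. We identify a cluster with its node. There is an arc $(u,v)$ if $v\ge0$ and $1\le v-u\le N$. Its flow $x_{uv}$ counts the assets bought at $u$ and sold at $v$, which is the variable $S_{v-u,v}$ of [10]. Its unit cost is

$$w_{uv}=p_u+\sum_{j=u}^{v-1}c_{j-u,j}-r_{v-u,v},$$

except that for $u<0$ the price is omitted and the sum starts at $j=0$. Let $x(j)$ be the flow into node $j$. After the utilization variables are eliminated, PRES reads:

$$\min\ \sum_{j=0}^{T-1}k_jZ_j+\sum_{(u,v)}w_{uv}x_{uv}\tag{1}$$

subject to:

$$\sum_v x_{av}=n_a\quad\text{for every cluster }a,\tag{2}$$

$$\sum_v x_{jv}=x(j)\le dZ_j\quad\text{for }0\le j<T,\tag{3}$$

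with $x$ non-negative and integer and $Z$ binary. A *route* is a path from a cluster to $T$. Once $Z$ is fixed, it is optimal to follow a shortest path tree into $T$. Hence some optimal solution sends all assets leaving a node along the same arc, which is the no-splitting rule.

Let $z^*$ be the optimum, and let $z_0$ be the optimum when all $k_j=0$. We define the *gap* of a relaxation with value $z_{LP}$ as

$$\frac{z^*-z_0}{z_{LP}-z_0},$$

reading $0/0$ as 1. Subtracting $z_0$ makes the measure independent of costs that every schedule must pay. We use two observations.

First, let $\pi_u$ be the shortest distance from $u$ to $T$ under $w$. Replacing $w_{uv}$ by the reduced cost $w_{uv}+\pi_v-\pi_u\ge0$ subtracts exactly $z_0$ from (1). For upper bounds we may therefore assume that $w\ge0$ and $z_0=0$. For lower bounds, $w\ge0$ implies that the gap is at least $z^*/z_{LP}$.

Second, any numbers $w_{uv}$ can be realized. Take $c_{ij}=0$, $p_j=M$ and $r_{ij}=M-M'i-w_{j-i,j}$. This gives the desired objective up to an additive constant. For $M\gg M'\gg0$, the salvage values are positive, below the price and decreasing in age. We therefore specify instances through $w$.

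## 3 Valid Inequalities for PRES

The LTC are

$$x_{aj}\le n_aZ_j\tag{4}$$

for each cluster $a$ and period $j<T$.

An NSRC is given by a set $C$ of clusters and disjoint sets $P,W\subseteq\{0,\dots,T-1\}$. Write $x(U,U')$ for the flow on arcs from $U$ to $U'$, and take complements in $\{0,\dots,T\}$. The inequality is

$$x(C,P)-x\big(P,\overline{P\cup W}\big)\le n(C)\sum_{j\in W}Z_j.\tag{5}$$

If nothing is purchased in $W$, the left side is non-positive by conservation of flow. Otherwise the right side is at least $n(C)$. Thus (5) is valid.

The set $P$ is the super node of [10]. We read their Theorem 3 as it is applied in their Example 3: clusters and periods are counted once, the super node may span several replacement cycles, and sales internal to it need not be subtracted. For given $C$, $P$ and $W$, (5) is the strongest such cut.

We call $|C|$ the *order* of the cut. Let $LP_h$ be the linear relaxation of PRES with all LTC and all NSRC of order at most $h$. Thus $LP_g$ contains every cut.

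A *$C$-flow* is a flow $y$ with $0\le y\le x$ that sends $n_a$ units from each $a\in C$ to $T$, and nothing from the other clusters.

**Theorem 1** *Let $(x,Z)$ be feasible for the linear relaxation of PRES, and fix $C$.*

*(a) If (4) and all cuts (5) for $C$ hold, there is a $C$-flow with $y(j)\le2n(C)Z_j$ for all $j<T$.*

*(b) If there is a $C$-flow with $y(j)\le n(C)Z_j$ for all $j<T$, then all cuts (5) for $C$ hold. If $C=\{a\}$, the cuts (4) for $a$ also hold.*

*(c) The cuts (5) for $C$ can be separated with one minimum cut computation.*

**Proof.** Merge $C$ into a source and delete the other clusters. Split each period $j<T$ into an arc $(j^-,j^+)$ of capacity $n(C)Z_j$. Give the original arcs capacities $x$. Arcs from the source enter $j^+$ or $T$, and the other arcs run from $u^+$ to $v^-$ or $T$.

Given a cut in this network, let $P$ contain the periods with $j^+$ on the source side. Let $W$ contain the remaining periods with $j^-$ on that side. The capacity is at least

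$$n(C)-x(C,P)+x\big(P,\overline{P\cup W}\big)+n(C)\sum_{j\in W}Z_j,$$

with equality if $j^-$ is on the source side for every $j\in P$. Hence the minimum cut is at least $n(C)$ exactly when all cuts (5) for $C$ hold. This proves (c).

In that case a maximum flow is a $C$-flow. It brings at most $n(C)Z_j$ into $j$ from other periods, and by (4) at most $n(C)Z_j$ directly from $C$. This proves (a).

For (b), note that $y=x$ on the arcs leaving $C$, which gives (4) when $C=\{a\}$. Decompose $y$ into routes. A route whose first arc enters $P$ must later visit $W$ or use an arc from $P$ to $\overline{P\cup W}$. Summing over these routes gives (5). □

The flows for different sets $C$ need not be consistent with one another. The next section measures the effect of this freedom.

## 4 Strength of the Inequalities under General Costs

The upper bound repeatedly routes a few clusters through a common junction, as in the greedy method of Charikar et al. [4].

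**Theorem 2** *The gap of $LP_h$ is at most $8g/h+24g^{2/3}$.*

**Proof.** Assume that $w\ge0$ and $z_0=0$. Let $(x,Z)$ be optimal for $LP_h$, with cost $L$. Call the arcs and the periods $j<T$ *elements*. The *value* of an element is its term in (1), so the values sum to $L$.

Suppose that $s$ clusters remain to be routed, and put $q=\min\{h,\lfloor s^{1/3}\rfloor\}$. We show that some of them can be routed at a cost of at most $8L/q$ per cluster.

Sort the remaining clusters by non-increasing size, and divide the first $q^3$ into $q^2$ consecutive blocks of $q$. For a block $B$, give period $j$ length $k_j$ and arc $e$ length $n(B)w_e$. Decompose the $B$-flow of Theorem 1(a) into routes, and draw a route with probability proportional to its flow. Every element $f$ satisfies

$$\text{length}(f)\cdot\Pr[f\text{ is on the route}]\le2\,\text{value}(f).\tag{6}$$

The expected length is thus at most $2L$. Call a route of the decomposition *good* if its length is at most $4L$. Good routes have probability at least $1/2$.

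If some good route of some block has length at most $4L/q$, we assign it to its cluster and are done. Otherwise $L>0$ and $q\ge2$. Call an element *early for $B$* if, on some good route of $B$, the elements strictly before it have total length at most $4L/q$. On each good route of $B$, the early elements have total length above $4L/q$. By (6), the elements early for $B$ have total value at least $L/q$.

Summing over the $q^2$ blocks gives at least $qL$. Hence some element $f$ is early for $q$ blocks $B_1,\dots,B_q$, listed in sorted order. Let $Q_1,\dots,Q_q$ be good routes witnessing this, with starting clusters $a_1,\dots,a_q$. Send $a_t$ along $Q_t$ until it reaches $f$, and along $Q_1$ from there on.

None of $a_2,\dots,a_q$ is larger than any member of $B_1$, so $\sum_t n_{a_t}\le n(B_1)$. The cost incurred on $Q_1$ is therefore at most $4L$. Each of the other initial segments costs at most $4L/q$. We have routed $q$ clusters for at most $8L$, as required.

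Repeat until no cluster remains. Since $1/q\le1/h+2s^{-1/3}$ and this bound decreases with $s$,

$$z^*\le8L\sum_{s=1}^g\Big(\frac1h+2s^{-1/3}\Big)\le\Big(\frac{8g}{h}+24g^{2/3}\Big)L.\qquad\square$$

The following example shows that the first term is necessary.

**Example 1:**

Let $1\le h<g$, $T=3$ and $N=g+3$. One cluster has age 1 and $g^2$ assets. The others are single assets of ages $2,\dots,g$. Set $k_0=k_1=0$ and $k_2=g-1$, and use the following arc costs.

| $w_{uv}$ | $v=0$ | $v=1$ | $v=2$ | $v=3$ |
|---|---|---|---|---|
| $u\le-2$ | 0 | 1 | 2 | 3 |
| $u=-1$ | 0 | 0 | 1 | 2 |
| $u=0$ | | 1 | 0 | 1 |
| $u=1$ | | | 0 | 0 |
| $u=2$ | | | | 0 |

If nothing is purchased in period 2, every single asset pays at least 1. Hence $z^*\ge g-1$.

In the relaxation, send the large cluster through period 1 to $T$. Send all single assets to period 0, from which $h$ go directly to $T$ and the rest go through period 2. Put $Z_0=Z_1=1$ and $Z_2=1/g$. This satisfies (2) and (3) and costs less than $h+1$.

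Every set of at most $h$ clusters can claim arc $(0,3)$ for its single assets. By Theorem 1(b), the solution is feasible for $LP_h$. The gap is at least $(g-1)/(h+1)$. □

In the example, small sets of clusters all claim one small, expensive flow. To defeat the cuts of every order, we must also provide routes for large sets. For this we use the subset system of Zosin and Khuller [16]. Because small sets have the other option, its $Z$ variables can be much smaller than a single cluster would require.

**Theorem 3** *Let $g=14q^3$ for an integer $q\ge2$. There is an instance with all $n_a=1$ for which the gap of $LP_g$ is at least $g^{2/3}/38$.*

**Proof.** Put $m=2q^3$. There are $m$ *ordinary* clusters and $6m$ *helpers*. Below, $a$ is an ordinary cluster, and $A$, $B$ and $D$ range over all sets of ordinary clusters of sizes $q-1$, $q$ and $q^2$, respectively. Define

$$\beta=\binom{m-1}{q-1},\qquad\gamma=\binom{m-q}{q^2-q},\qquad\delta=\binom{m-1}{q^2-1}.$$

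Counting the chains $a\in B\subset D$ for fixed $a$ gives

$$\beta\gamma=\delta\binom{q^2-1}{q-1}.\tag{7}$$

Create one period for each node $H,t_a,e_B,f_A,s_B,s_D,s'_B,s'_D$, in this order, and take $N=g+T$ with initial ages $1,\dots,g$. The fixed charge is $1$ at $e_B$, $q$ at $f_A$ and $s'_B$, $q^2$ at $s'_D$, and zero elsewhere. Arcs not in Table 1 have cost 1 and carry no flow.

*Table 1: Arc costs and fractional flows.*

| Arcs | $w$ | $x$ |
|---|---|---|
| $a\to t_a$, and each helper $\to H$ | 0 | $1$ |
| $H\to t_a$ | 0 | $3$ |
| $H\to T$ | 0 | $3m$ |
| $t_a\to e_B$, $\ e_B\to f_{B\setminus\{a\}}$ and $t_a\to s_B$, for $a\in B$ | 0 | $2/\beta$ |
| $f_A\to T$ | 0 | $2(m-q+1)/\beta$ |
| $s_B\to s_D$, for $B\subset D$ | 0 | $2/(\beta\gamma)$ |
| $s_B\to s'_B$ and $s'_B\to T$ | 0 | $2(q-1)/\beta$ |
| $s_D\to s'_D$ and $s'_D\to T$ | 0 | $2(q-1)/\delta$ |
| $s_D\to T$ | 1 | $2/\delta$ |

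By (7), the flow into $s_D$ is $2q/\delta$. Conservation at every node now follows from the table. Set

$$Z_{e_B}=\frac2{q\beta},\qquad Z_{f_A}=\frac2\beta,\qquad Z_j=\frac{x(j)}{3m}\ \text{ for }j=s'_B,s'_D,$$

and set $Z_j=1$ in the periods without a charge. Since $q^2\le3m$,

$$x(j)\le3mZ_j\quad\text{in every charged period.}\tag{8}$$

In particular, (3) holds.

The arcs $s_D\to T$ cost $2m/q^2=4q$ in total, and so do the nodes $e_B$. The nodes $f_A$ cost $2qm/(m-q+1)\le3q$. The nodes $s'_B$ receive less than $2m$ units in total and the nodes $s'_D$ less than $2m/q$, so each of these two families costs less than $2q/3$. The fractional solution therefore costs less than $13q$.

We next verify the condition of Theorem 1(b) for every $C$. It is automatic wherever $Z_j=1$. If $|C|\ge3m$, decompose $x$ into routes and keep those starting in $C$. The condition then follows from (8).

If $|C|<3m$, send the helpers in $C$ along $H\to T$. Let $C'$ be the set of ordinary clusters in $C$. There are two cases.

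*Case 1: $|C'|\le q$.* Divide each $a\in C'$ equally among the routes $a\to t_a\to s_B\to s_D\to T$ with $a\in B\subset D$ and $D\cap C'=\{a\}$. A uniformly chosen $D\ni a$ contains another member of $C'$ with probability at most $q\cdot q^2/m=1/2$. Hence each route carries at most $2/(\beta\gamma)$.

An arc $t_a\to s_B$ lies on at most $\gamma$ of these routes, and an arc $s_B\to s_D$ on at most one. An arc $s_D\to T$ lies on at most $\binom{q^2-1}{q-1}$. By (7), no arc exceeds its flow in Table 1. No charged period is used.

*Case 2: $|C'|>q$.* Partition $C'$ into groups of between $q$ and $2q$ clusters. Divide each $a\in C'$ equally among the routes $a\to t_a\to e_B\to f_{B\setminus\{a\}}\to T$ for which $B$ meets the group of $a$ only in $a$. A uniformly chosen $B\ni a$ fails this test with probability at most $2q\cdot q/m\le1/2$. Hence each route carries at most $2/\beta$.

Each arc into or out of $e_B$ lies on at most one of these routes, and $f_A\to T$ lies on at most $m-q+1$. Thus $y\le x$. Node $e_B$ lies on at most one route per group, so its load is at most $(|C'|/q)(2/\beta)=|C'|Z_{e_B}$. Node $f_A$ lies on at most one route per cluster, so its load is at most $|C'|Z_{f_A}$.

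The fractional solution is therefore feasible for $LP_g$.

It remains to show that $z^*\ge m$. An ordinary cluster that uses an arc of cost 1 pays for itself. Every other ordinary cluster visits some $s'_B$, some $s'_D$, or some $e_B$ followed by an $f_A$ with $A\subset B$. In each case the cluster belongs to the set $B$ or $D$ in question.

The charges at $s'_B$ and $s'_D$ equal $|B|$ and $|D|$, so they cover the clusters of the first two kinds. Suppose that the clusters of the third kind use $b$ nodes $e_B$ and $b'$ nodes $f_A$. Each such $B$ adds one element to one of these sets $A$. There are thus at most $b+(q-1)b'$ such clusters, while the charges amount to $b+qb'$.

Hence $z^*\ge m$, and the gap is at least $2q^2/13\ge g^{2/3}/38$. □

Other values of $g$ are handled by adding single assets with a free arc to $T$. Theorems 2 and 3 and Example 1 therefore show that **the worst gap of $LP_h$ is $\Theta(g/h+g^{2/3})$**, uniformly for $1\le h\le g$.

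## 5 Strength of the Inequalities under Deterioration

The cost of holding an asset of age $i$ through period $j$ is its O&M cost plus its loss in salvage value:

$$\eta_{ij}=c_{ij}+r_{ij}-r_{i+1,j+1}=w_{j-i,j+1}-w_{j-i,j}.$$

We say that assets *deteriorate* if $\eta_{1j}\le\dots\le\eta_{N-1,j}$ for every $j<T$. Monotonicity assumptions of this kind underlie the rule of Jones et al. [11] that older clusters are replaced first.

Example 1 satisfies the condition. Its holding costs by age are $0,1,1,\dots$ in periods 0 and 2, and $-1,1,1,\dots$ in period 1. So the term $g/h$ persists, but we show that $g^{2/3}$ falls to $\log g$.

Arrange the clusters on a circle by age, with the oldest next to the youngest. An *interval* is a set of consecutive clusters on this circle. There are at most $gh$ non-empty intervals of size at most $h$, so Theorem 1(c) separates all their cuts with at most $gh$ minimum cut computations.

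The proof divides a planar network along purchased paths, as in [5, 7], and selects the paths by region growing [8, 15]. The difficulty is that the cuts control numbers of assets, while the bound must depend only on numbers of clusters.

**Theorem 4** *If assets deteriorate, the relaxation with the LTC and the NSRC for intervals of size at most $h$ has gap at most $192g/h+211\log_2(2g)$.*

**Proof.** Let $(x,Z)$ be optimal for this relaxation, and put $L=z_{LP}-z_0$.

*Step 1: A planar network.* Take nodes $(i,j)$ for $0\le i\le N$ and $0\le j<T$, a sink, and a source for each cluster. The arcs are:

- a free arc from source $a$ to $(i_a,0)$;
- for $i<N$, a holding arc of cost $\eta_{ij}$ from $(i,j)$ to $(i+1,j+1)$, or to the sink if $j=T-1$, where $\eta_{0j}=p_j+c_{0j}-r_{1,j+1}$;
- for $i\ge1$, a free aging arc from $(i,j)$ to $((i+1)\bmod(N+1),\,j)$.

Node $(0,j)$ carries the charge $k_j$. The network is acyclic.

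A route of cluster $a$ becomes a path in this network if each replacement in period $j$ is represented by aging to $(0,j)$. The variable cost increases by the constant $r_{i_a,0}$. Conversely, a path defines a route that replaces the asset whenever the path visits a node $(0,j)$. On a holding arc leaving $(i,j)$ with $i\ge1$, the true age lies between 1 and $i$. The route is therefore feasible, and by deterioration it costs no more than the path, up to the same constant.

Map $x$ and the flows of Theorem 1(a) into the new network, and reduce its arc costs by distances to the sink. The *value* of an arc is its reduced cost times its flow. Node $(0,j)$ has value $k_jZ_j$, and other nodes have value zero. The values are non-negative and sum to $L$. It suffices to route all clusters in this network at reduced cost at most $L$ times the stated bound.

Draw the periods as concentric circles, with time running inward and $(i,j)$ at angle $2\pi(i-j)/(N+1)$. Holding arcs are radial and aging arcs follow the circles. This is a plane drawing in a disc, with the sink at the center and the sources on the boundary in order of age. At every node the entering arcs are adjacent, and so are the leaving arcs.

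*Step 2: Regions.* We grow a tree $F$ directed into the sink. Each addition is a path from an unrouted source to the first node of $F$ that it meets. Once $F$ contains a source, it cuts the disc into simply connected regions, and the unrouted clusters of each region form an interval. The value of a region is the total value of the nodes and arcs inside it.

Suppose that a path is added in a region with cluster set $C$. We *bill* it for the fixed charges of its new nodes plus $n(C)$ times its reduced arc cost. Only clusters of $C$ can ever use its arcs, so the bills cover the final cost.

For the first path, decompose the whole flow and choose a path with probability proportional to its flow. By (3), the expected bill is at most $L$, so some path has a bill of at most $L$. Put

$$\varphi(s)=210\log_2(2s)+192s/h.$$

We prove by induction on $s$ that a region with $s\ge1$ clusters and value $V$ can be completed with bills totaling at most $\varphi(s)V$. The theorem follows.

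Fix a median cluster $a^*$ of the region, with at most $s/2$ clusters on either side. We add paths in rounds $t=1,2,\dots$, always in the subregion containing $a^*$, until $a^*$ is routed. The numbers $s$ and $V$ stay fixed during these rounds.

*Step 3: One round.* Let $C$ be the cluster set of the current subregion. Lay its clusters in order along $[0,1]$, giving $a$ a segment of length $n_a/n(C)$. Choose the direction so that the segment of $a^*$ ends at or after $1/2$. Let $A_t$ be the set of clusters whose segments begin at or before $1/4$. None of them comes after $a^*$. Define

$$\varepsilon_t=|A_t|/s,\qquad\mu=2+|A_t|/h,\qquad\lambda=\ln(1+\varepsilon_t^{-2}).$$

Split $A_t$ into $\lceil|A_t|/h\rceil$ intervals of size at most $h$, and add their flows from Theorem 1(a). The sum puts at most $2n(C)Z_j$ through $(0,j)$, and at most $\lceil|A_t|/h\rceil$ times the whole flow on any arc. Stop each of its paths at the first node of $F$, and divide the flow by $n(C)$.

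We decompose this flow into non-crossing paths. View each arc as a ribbon whose width is its flow, and join entering and leaving ribbons in order at each node. This is possible because the entering arcs are adjacent and so are the leaving arcs. We obtain paths $Q_\theta$, for $\theta$ in a range containing $[0,1/4]$, where $Q_\theta$ starts at the cluster occupying $\theta$.

Each $Q_\theta$ divides the subregion into a *near* side, toward 0, and a *far* side. For $\theta'<\theta$, the path $Q_{\theta'}$ never enters the far side of $Q_\theta$. Let $V(\theta)$ be the value of the part of the subregion lying on $Q_\theta$ or on its near side. Let $\ell(\theta)$ be the bill for $Q_\theta$. The flow bounds above give

$$I(\theta):=\int_0^\theta\ell(\theta')\,d\theta'\le\mu V(\theta)\le\mu V.\tag{9}$$

Some $\theta\in[1/8,1/4]$ satisfies

$$\ell(\theta)\le8\lambda\big(I(\theta)+\mu\varepsilon_t^2V\big).\tag{10}$$

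This follows at once from (9) if $V=0$. If $V>0$ and (10) always failed, then $\ln(I(\theta)+\mu\varepsilon_t^2V)$ would grow by more than $\lambda$ on $[1/8,1/4]$. This would give $I(1/4)>(e^\lambda-1)\mu\varepsilon_t^2V=\mu V$, contrary to (9).

Add such a path $Q_\theta$ to $F$, and put $V_t=V(\theta)$. Let $s_t$ be the number of clusters on its near side, or $1/2$ if there are none. Then $s_t\le\min\{|A_t|,s/2\}$, and so

$$16\lambda\le16\big(\ln2+2\ln(1/\varepsilon_t)\big)\le48\ln(s/s_t)\le34\log_2(s/s_t).$$

Also $\varepsilon_t\lambda\le1$, because $\ln(1+z^2)\le z$ for $z\ge0$. Substituting (9) and $\mu=2+\varepsilon_ts/h$ in (10), the bill for the round is at most

$$34V_t\log_2(s/s_t)+16\varepsilon_tV+\frac{8s}{h}(V_t+\varepsilon_tV).\tag{11}$$

*Step 4: Summing the rounds.* Unless $a^*$ has just been routed, it lies on the far side, which contains at most $\frac78n(C)$ assets. Suppose that $a\in A_t$. The clusters from $a$ to $a^*$ inclusive contain at least $n(C)/4$ assets, and they all remain in the current subregion for as long as $a$ and $a^*$ do. Since $(7/8)^{11}<1/4$, each cluster belongs to at most eleven of the sets $A_t$. Therefore $\sum_t\varepsilon_t\le11$.

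Let $V'$ be the value of the far side after the last round. This side has at most $s/2$ clusters. The pieces are disjoint, so $V'+\sum_tV_t\le V$. With $\kappa=176+96s/h$, the bills (11) total at most

$$34\sum_tV_t\log_2(s/s_t)+\kappa V.$$

For $1/2\le s'\le s/2$, the definition of $\varphi$ gives

$$0\le\varphi(s')\le\varphi(s)-\kappa-34\log_2(s/s').$$

Apply the induction hypothesis to every piece that contains a cluster. The total of all bills is at most

$$(\varphi(s)-\kappa)\Big(V'+\sum_tV_t\Big)+\kappa V\le\varphi(s)V.$$

For $s=1$ no piece contains a cluster, so the argument also covers the base case. □

The logarithm remains even when every cut is added. The construction follows the binary counter pattern of Bentley and Saxe [1]. It uses widely separated cluster sizes to impose priorities, a device of Chuzhoy et al. [6].

**Theorem 5** *Let $g=2^{4b}$ for an integer $b\ge1$. There is an instance with deteriorating assets for which the gap of $LP_g$ is at least $(\log_2g)/20$.*

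**Proof.** For $1\le j<g$, let $\nu_j$ be the largest power of two dividing $j$. Call $j$ *open at $t$* if $j\le t<j+\nu_j$. For $0\le t<g$, the open indices are the nonzero numbers obtained from $t$ by zeroing a final (possibly empty) string of binary digits. Their number $o_t$ is the number of ones in $t$. Hence

$$\sum_to_t=\sum_j\nu_j=2bg.$$

Moreover, if $j<j'$ are both open at $t$, then $j\le j'-\nu_{j'}$.

List events called *toll* $0,\dots,g-1$ in order. For each $j$, insert an event *move $j$* after toll $j+\nu_j-1$ and before any later toll. Number the events from $0$ to $2g-2$, and put $R=g+b+1$. Event $s$ occupies the *block* of periods $sR+y$ with $0\le y<R$. We call $y$ the *position*.

Let $N=R+1$, $T=(2g-1)R+g$ and $\Lambda=g^2$. Cluster $a\in\{0,\dots,g-1\}$ has $\Lambda^a$ assets and starts at position $a+b$ of block $-1$. The costs are as follows.

- An arc within a block costs $\Lambda$.
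- Any other arc of length at most $R$ is free. It leads to the next block at the same or a lower position.
- An arc of length $R+1$, called a *rise*, costs $\Lambda^{1-j}$ if it leaves the block of move $j$. Otherwise it costs $\Lambda$.
- The fixed charge is 1 at positions $y\le t+b$ in the block of toll $t$, and zero elsewhere.

In the last period of a block, the holding cost is $-\Lambda$ at every age below $R$. In other periods it is zero at those ages. At age $R$ it is always positive. Thus assets deteriorate.

For the fractional solution, divide cluster $a$ equally among routes $i=1,\dots,b$. Route $i$ stays at position $a+b$ until it enters the block of toll $a$, where it takes position $a+i$. Afterwards it rises at every move $j>a$ and otherwise keeps its position. It would finish at position $g-1+i$. If this is beyond $T$, we shorten the last arc to end at $T$, which does not increase its cost.

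At a toll $t<a$, these routes occupy an uncharged position. At a toll $t\ge a$, route $i$ is at position

$$t+i-|\{j>a:\ j\text{ is open at }t\}|.$$

These $b$ positions are distinct and lie between $t+1-o_t$ and $t+b$. Set $Z=1/b$ throughout that range, $Z=0$ in the other charged periods, and $Z=1$ in uncharged periods. Each cluster $a$ sends at most $n_aZ$ through any period, so (3) holds and Theorem 1(b) applies to every $C$. The cost is

$$\sum_t\frac{b+o_t}{b}+\sum_j\Lambda^{1-j}\sum_{a<j}\Lambda^a\le3g+2g=5g.$$

We now show that $z^*\ge bg$. Take an optimal solution obeying the no-splitting rule, so that routes which meet stay together. We may assume that it costs less than $\Lambda$. Then no arc within a block is used, and cluster $a$ rises only at moves $j>a$. Positions never exceed $R-2$, so each route visits every block once.

To reach $T$, cluster $a$ needs at least $g-a-b$ rises. It therefore skips fewer than $b$ of its $g-1-a$ available moves. Call $j$ *used* if some cluster $a_j$ with $j-\nu_j\le a_j<j$ rises at move $j$. An unused $j$ is skipped by at least $\nu_j$ clusters to which it is available. Consequently

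$$\sum_{j\text{ used}}\nu_j\ge2bg-bg=bg.$$

Fix a toll $t$. If $j$ is used and open at $t$, then $a_j$ has risen at most $t-a_j$ times, so it occupies a charged position. Suppose that $j<j'$ are both used and open at $t$. Then $a_{j'}\ge j$, so $a_{j'}$ does not rise at move $j$, whereas $a_j$ does. Move $j$ comes after toll $t$, so these two clusters occupy different periods in the block of toll $t$.

Each used $j$ thus accounts for a separate fixed charge at each of the $\nu_j$ tolls where it is open. Hence $z^*\ge bg$, and the gap is at least $b/5$. □

For other values of $g$, enlarge $R$ and add single assets at higher positions. They reach $T$ at no cost. Theorems 4 and 5 and Example 1 therefore show that **with deteriorating assets, the worst gap of $LP_h$ is $\Theta(g/h+\log g)$**, uniformly for $g\ge2$ and $1\le h\le g$.

## 6 Conclusions and Directions for Future Research

We have determined the worst-case strength of the cuts of Hartman and Luo under constant demand, for every limit on the number of clusters in a cut. With general costs, the gap stops improving at order $g^{2/3}$. With deteriorating assets it falls to order $\log g$, and cuts on intervals of ages achieve this. These cuts can be separated exactly in polynomial time. We have not tested them computationally.

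Constant demand is essential to bounds in terms of $g$. In the non-decreasing demand model of [10], take one initial asset of age 1, $N=3$, $T=2$, and demands $2$ and $M\ge2$. Let $k_0=1$ be the only nonzero cost. Keeping the initial asset, buying only what is needed, and setting $Z_0=1/M$ and $Z_1=1$ satisfies every cut. The gap is then at least $M$. A guarantee for that model would require cuts that also trace purchases to increases in demand.

Our lower bounds use fixed charges that vary over time. In addition, Theorem 3 uses a horizon that is superpolynomial in $g$, and Theorem 5 uses clusters of exponentially different sizes. It remains open whether the exponent $2/3$ is attained with a polynomial horizon, and whether the gap under deterioration is bounded by a constant when the clusters have comparable sizes.
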